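# Universal Adversarial Perturbations with Dynamic Constraints and a Tight Transferability Gap of Order E / log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for universal adversarial perturbations (UAPs) clip each iterate to a box determined by the current image. This dynamic constraint can keep the iterates moving forever, yet its stability has been analyzed only when they converge. We ask whether the output still transfers to unseen samples, and answer the question sharply for smooth convex losses. With $n$ samples, $E$ epochs and any fixed step size up to the inverse smoothness, the worst-case normalized stability over all dimensions is $\Theta(\min\{1,\sqrt{E/\log\log n}\})$. The worst-case normalized transferability gap is its square, $\Theta(\min\{1,E/\log\log n\})$. The upper bounds need no convergence, injected noise or strong convexity. The lower bounds use ordinary pixel boxes, and the stability bound is attained even when the data act only through clipping. The same tight rates hold for the expected constraint, and for constant-step projected SGD on a box.

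## Introduction

A universal adversarial perturbation is one vector, computed from a finite set of images, that is meant to mislead a model on other images (Moosavi-Dezfooli et al. 2017; Shafahi et al. 2020). Jin et al. (2026) measure this ability by a *transferability gap*, which they bound by a replace-one *UAP algorithm stability*. They also single out the *dynamic constraint*: the feasible box changes with the image being processed.

Their analysis of that constraint assumes convergence, in which case the limit belongs to every box. Convergence can fail for a single pixel. If the gradient pushes the perturbation upward, every white image resets it to zero and every grey image lets it rise again. Moreover, one clipping can move the iterate by a constant fraction of the diameter. This raises our question: **does a dynamic-constraint algorithm transfer when it never settles, and for how many epochs?**

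Existing bounds do not decide this. For a fixed constraint, Hardt, Recht, and Singer (2016) obtain $O(\eta L^2E)$, which does not decrease with $n$ at a fixed step size $\eta$. The bound of Jin et al. for their noisy algorithm SUAP also contains positive terms independent of $n$. Without smoothness, one convex epoch can already produce a constant gap (Koren et al. 2022). Appendix B discusses further work and the origins of our tools.

Our contributions are the following.

- We bound the normalized stability by $O(\sqrt{E/\log\log n})$, for any data-independent order in which samples are used and reused. (Main result 1, Theorem 1)
- For cyclic epochs, we bound the normalized transferability gap by $O(E/\log\log n)$, the square of what stability gives. (Main result 2, Theorem 2)
- We match both bounds for every $E$ and every fixed admissible step size. A vanishing gap is therefore guaranteed exactly when $E=o(\log\log n)$. (Main result 3, Theorem 3)

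## Transferability Gap under the Dynamic Constraint

### Notation and terminology

A sample is $z=(x,y)$ with $x\in[0,1]^d$. Fix $\varepsilon\in(0,1/2]$ and put
$$\mathcal K_z=[-\varepsilon,\varepsilon]^d\cap([0,1]^d-x),\qquad R=\varepsilon\sqrt d,\qquad \Lambda=\log\log n .$$
Let $\Pi_z$ be the Euclidean projection onto $\mathcal K_z$. We work in the white-box setting and omit the fixed model from the loss $\mathcal L$. Given i.i.d. samples $z_1,\dots,z_n$, the algorithm is
$$r_t=\Pi_{z_{\pi_t}}\big(r_{t-1}-\eta\nabla\mathcal L(x_{\pi_t}+r_{t-1},y_{\pi_t})+\zeta_t\big),\qquad 1\le t\le T. \tag{1}$$
The start $r_0\in[-\varepsilon,\varepsilon]^d$, the schedule $\pi$ and the optional noise $\zeta$ are jointly independent of the data. By $E$ *cyclic epochs* we mean $T=En$, with the order $1,\dots,n$ repeated.

**Assumption 1.** For each $y$, the function $\mathcal L(\cdot,y)$ is convex, $L$-Lipschitz and $l$-smooth on $\mathbb R^d$. The normalized step size $\gamma=\eta l$ lies in $(0,1]$.

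This covers targeted cross-entropy attacks on linear classifiers. Ascent on a concave loss is covered by changing signs.

**Definition 1** (after Jin et al. 2026)**.** Let $r=r_T$, and let $r^{(i)}$ be the output when $z_i$ is replaced by an independent copy $\bar z_i$. With $f(r,z)=\mathcal L(x+\Pi_zr,y)$ and a fresh sample $z$, the transferability gap and the expected stability are
$$\tau_W=\Big|\mathbb E\Big[\frac1n\sum_i f(r,z_i)-f(r,z)\Big]\Big|,\qquad \mathcal S=\frac Ln\sum_i\mathbb E\|\Pi_{\bar z_i}r-\Pi_{\bar z_i}r^{(i)}\| .$$

Throughout, $c,C$ are positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$.

### Reflected vector as a source of dissipation

Jin et al. treat the difference between two reflected vectors $a-\Pi_za$ and $b-\Pi_zb$ as an added cost. Its square can instead be subtracted from the squared distance between the two runs. Gradient differences behave in the same way.

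**Lemma 1** (Proved in Appendix A.1)**.** *A composition $A$ of at most $m$ steps of (1) satisfies, with $\kappa=2m$,*
$$\|Aa-Ab\|^2+\kappa^{-1}\|(Aa-a)-(Ab-b)\|^2\le\|a-b\|^2. \tag{2}$$

## Bound the Stability and the Gap without Convergence

### Total influence of reused samples

Decompose an iterate according to how many samples interact in each component. Components of low degree can depend strongly on only a few samples. By (2), components of high degree move slowly. Lasting influence must therefore pass through every intermediate band of degrees. There are order $\log\log T$ disjoint bands, and they share the energy $R^2$.

**Proposition 1** (Proved in Appendix A.2)**.** *Let $\omega_1,\dots,\omega_N$ be independent, and let $r_t=A_t(r_{t-1};\omega_{\pi_t})$ with $r_0$ and $\pi$ deterministic. Suppose that $\|r_t\|\le R$ for all $t$, and that every $A_t(\cdot\,;\omega)$ satisfies (2) with $1\le\kappa\le\log^3T$. Let $r_T^{(i)}$ be obtained by resampling $\omega_i$. For $T$ above an absolute constant,*
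$$\sum_{i=1}^N\mathbb E\|r_T-r_T^{(i)}\|^2\le\frac{CR^2T}{\log\log T}.$$

**Theorem 1** (Main result 1)**.** *Under Assumption 1, for any schedule and $T$ above an absolute constant,*
$$\mathcal S\le CLR\min\Big\{1,\sqrt{\frac{T}{n\log\log T}}\Big\}.$$

*Proof.* Condition on $r_0,\pi,\zeta$ and apply Proposition 1 with $\kappa=2$. Then use the nonexpansiveness of $\Pi_{\bar z_i}$ and Cauchy–Schwarz. The bound $\mathcal S\le2LR$ is immediate. ∎

### Transferability gap via group stability

Proposition 1 tolerates a growing $\kappa$. Replacing $\log^2n$ consecutive samples thus obeys the same bound as replacing one. Because clipping acts pixel by pixel, the first-order change in the loss averages out over such a group.

**Theorem 2** (Main result 2, proved in Appendix A.3)**.** *Under Assumption 1, for $E$ cyclic epochs and $n$ above an absolute constant,*
$$\tau_W\le ClR^2\min\Big\{1,\frac E\Lambda\Big\}+\frac{2LR}{\log n}.$$

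*Remark 1.* Both proofs allow (1) to project onto any nonempty closed convex subset of $[-\varepsilon,\varepsilon]^d$ that depends only on the current sample. In particular, they cover SUAP at every temperature when its expected constraint $\mathbb E\mathcal K$ is exact or estimated from separate data.

## Matching Lower Bounds with Pixel Boxes

**Theorem 3** (Main result 3, proved in Appendix A.7)**.** *Fix $\gamma\in(0,1]$. For all $n\ge n_0(\gamma)$ and $E\ge1$, there is an instance satisfying Assumption 1, with $L=lR$, $d\le n^9e^{3E}$, deterministic $r_0$ and no noise, such that after $E$ cyclic epochs*
$$\mathcal S\ge cLR\min\{1,\sqrt{E/\Lambda}\},\qquad \tau_W\ge clR^2\min\{1,E/\Lambda\}.$$
*The stability bound can be attained with $\mathcal L(x+r,y)$ equal to one function of $r$ for all samples. Both bounds can also be attained with $\mathcal K_z=\mathbb E\mathcal K$ for all samples.*

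**Corollary 1.** *For $n\ge n_0(\gamma)$ and $E$ cyclic epochs, the suprema over all dimensions and instances with $L=lR$ satisfy*
$$\sup\frac{\mathcal S}{LR}\asymp\min\{1,\sqrt{E/\Lambda}\},\qquad \sup\frac{\tau_W}{LR}\asymp\min\{1,E/\Lambda\}.$$
*The implied constants are absolute, so they do not depend on the step size.*

The construction has four steps. **1)** Build bounded features that remember a word of past samples. **2)** Chain $O(\Lambda)$ such features, each paying for the next by its own dissipation. **3)** Realize the chain by a convex loss and attach a permanent counter. **4)** Let the loss read the counter.

We use units in which $\varepsilon=l=1$ and $\eta=\gamma$, and take $n$ large in terms of $\gamma$.

### Histories and word features

Labels are uniform on an alphabet of size $n^3$. Let $o_0,o_1,\dots$ be further distinct *dummy* letters. A *history* $h=(h_0,h_1,\dots)$ lists the first $t$ labels of a cyclic run on $n$ distinct labels, most recent first, followed by $o_0,o_1,\dots$. Here $0\le t\le T$.

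The set $\mathcal H$ of histories has at most $(T+1)n^{3n}$ elements. Equal letters in a history are at least $n$ positions apart. Write
$$h^-=(h_1,h_2,\dots),\qquad h[q,p]=(h_q,\dots,h_{q+p-1}).$$
For $h\ne h'$, let $k=k(h,h')\le T$ be the first position at which they differ.

**Definition 2.** A *feature* is a random pair $a,g:\mathcal H\to\mathbb R$, prescribing one coordinate of the iterate and of its gradient. With $b=a-g$, its *margin* is
$$\Gamma(h,h')=\mathbb E\big[g(h)(b(h)-b(h'))\big].$$
A random function $X$ *generates* the feature $a(h)=X(h^-)$, $g(h)=(X(h^-)-X(h))/\gamma$. A *register* is the feature $a(h)=\beta(h_0)$, $g(h)=\beta(h_0)/2-1/\gamma$, where $\beta$ assigns independent fair bits to letters.

A nonnegative total margin will allow a convex function to have the prescribed gradients. For integers $s,q$ and $k\ge0$, define
$$w_s(q)=\sqrt{3/s^3}\,\big(\min\{s^{1/8}q,\,s-q\}\big)_+,\qquad \lambda_s(k)=3s^{-3}(s-k)_+(s-k+1).$$

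**Lemma 2** (Proved in Appendix A.4)**.** *If $s\ge2$ and $2s+1\le\min\{p,n\}$, some $X$ with $|X|\le3$ generates a feature with $\mathbb Eg(h)^2\le6\gamma^{-2}s^{-15/8}$ and*
$$2\gamma\Gamma(h,h')\ge w_s(k-p)^2-\lambda_s(k)-24\gamma^{-1}s^{-15/8}\,\mathbf 1[p>k-s]. \tag{3}$$

### Chain the features across scales

We randomize $p$ so that the positive term in (3) cancels the term $\lambda$ of the next scale.

**Lemma 3** (Proved in Appendix A.5)**.** *There is a list of at most $4\Lambda$ features, of which at most $C_\gamma$ are registers and the rest are generated by $[-1,1]$-valued functions. It satisfies $\sum\mathbb Eg(h)^2\le C_\gamma$, and for $h\ne h'$ its total margin satisfies*
$$\gamma\Gamma(h,h')\ge\begin{cases}1/(400n),&k\le2n,\\ n^{-3}e^{-k/n},&k>2n.\end{cases}$$

### Realize the chain by a convex loss

Put
$$D=\lceil n^8e^{3E}\rceil,\quad d_2=\lceil\Lambda\rceil D,\quad G=\lceil1/\gamma\rceil,\quad m=\Big\lfloor\frac{\min\{E,\Lambda\}D}{2400n}\Big\rfloor .$$
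A *window* is a word $h[q,n]$ with $h\in\mathcal H$ and $0\le q<G$.

**Lemma 4** (Proved in Appendix A.6)**.** *There are sets $J(W)\subset[d_2]$ of size $m$, indexed by windows, with pairwise intersections of size at most $m/(100n)$, for which the following holds. Define*
$$\Psi(h)=\frac1{EG}\sum_{q=0}^{G-1}\mathbf 1_{J(h[q,n])}.$$
*There are a dimension $d\in[\Lambda D,6\Lambda D]$, images $x_y$, a start $r_0$ and a convex $1$-smooth function $F$ such that, on distinct labels, the last $d_2$ coordinates of $r_t=\Pi_{z_{\pi_t}}(r_{t-1}-\gamma\nabla F(r_{t-1}))$ are*
$$u_t=\min\Big\{1,\sum_{s<t}\Psi(h^s)\Big\}. \tag{4}$$
*Here $h^s$ is the history after $s$ steps, and the minimum is coordinatewise.*

We call $u_t$ the *counter*. Replacing one early label changes order $n$ recorded windows, and so moves the counter by order $\sqrt{nm}$. Appendix A.7 proves this and adds a term that reads the counter without altering the run.

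## Conclusions

For smooth convex losses, dynamic-constraint UAP algorithms transfer even when they do not converge. The dimension-free guarantee is doubly logarithmic, lasts for $o(\log\log n)$ epochs, and cannot be improved. Switching to the expected constraint leaves the worst-case rates unchanged.

These are asymptotic worst-case results, and $n_0(\gamma)$ is very large. They do not cover nonconvex network losses. Under random reshuffling, Theorem 1 still applies, but we have not determined the sharp gap.

## Appendix A: Proofs

We use two standard facts (Bauschke and Combettes 2017).

- **(F1)** Projection onto a nonempty closed convex set satisfies (2) with $\kappa=1$. So does a gradient step of size at most $1/l$ on a convex $l$-smooth function.
- **(F2)** For convex $\Phi:\mathbb R^d\to\mathbb R$, the Moreau envelope $F(r)=\min_p\{\Phi(p)+\frac12\|p-r\|^2\}$ is convex and $1$-smooth. The unique minimizer is characterized by $r-p\in\partial\Phi(p)$, and $\nabla F(r)=r-p$.

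### A.1 Proof of Lemma 1

Adding a fixed vector to a map does not affect (2). By (F1), $A$ is therefore a composition of at most $2m$ maps satisfying (2) with $\kappa=1$. Let $\Delta_0,\dots,\Delta_j$ be the successive differences of the two trajectories. Summing the inequalities gives
$$\|\Delta_j\|^2+\sum_{i=1}^j\|\Delta_i-\Delta_{i-1}\|^2\le\|\Delta_0\|^2 .$$
By Cauchy–Schwarz, the sum is at least $\|\Delta_j-\Delta_0\|^2/(2m)$. ∎

### A.2 Proof of Proposition 1

Normalize $R=1$. All norms in this proof are $L^2$ norms of random vectors. Let $Q_i=I-\mathbb E_{\omega_i}$. These are commuting orthogonal projections, and $\|X-X^{(i)}\|^2=2\|Q_iX\|^2$. Put
$$\mathsf N=\sum_iQ_i,\qquad I_t=\langle r_t,\mathsf Nr_t\rangle=\sum_i\|Q_ir_t\|^2,\qquad \delta_t=r_t-r_{t-1}.$$
Set $r_t=r_0$ for $t<0$, so that $I_t=0$ for $t\le0$.

If $i\ne\pi_t$, the original and resampled runs apply the same map at step $t$. Hence (2) gives
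$$\|Q_ir_t\|^2+\kappa^{-1}\|Q_i\delta_t\|^2\le\|Q_ir_{t-1}\|^2. \tag{5}$$
For $i=\pi_t$, we have $\|Q_ir_t\|^2\le1$ and $\|Q_i\delta_t\|^2\le4$. Summing over $i$, and then over $t$, yields
$$I_t\le I_{t-1}+1,\qquad \sum_{t=1}^T\langle\delta_t,\mathsf N\delta_t\rangle\le5\kappa T. \tag{6}$$

Fix an integer $K\ge\kappa$ with $K^3\le T$, and let $b=K^2$. Let $P_0,P_1,P_2$ be the spectral projections of $\mathsf N$ on $[0,K]$, $(K,K^7]$ and $(K^7,\infty)$. They commute with every $Q_i$. By (6) and Cauchy–Schwarz,
$$\sum_t\|P_2\delta_t\|\le T\sqrt{5\kappa/K^7}\le\sqrt5\,T/K^3. \tag{7}$$

Let $B$ be the set of indices used during $(t-b,t]$, so $|B|\le b$. By (5),
$$I_t-I_{t-b}\le\sum_{i\in B}\sum_{j=0}^2\big(\|Q_iP_jr_t\|^2-\|Q_iP_jr_{t-b}\|^2\big).$$
The terms with $j=0$ total at most $\langle P_0r_t,\mathsf NP_0r_t\rangle\le K$. Those with $j=1$ total at most $b\|P_1r_t\|^2$. Each term with $j=2$ is at most $2\|P_2(r_t-r_{t-b})\|$. Thus
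$$I_t-I_{t-b}\le K+b\|P_1r_t\|^2+2b\sum_{t-b<s\le t}\|P_2\delta_s\|.$$
Sum over $1\le t\le T$. The left side becomes $\sum_{T-b<t\le T}I_t$, which is at least $b(I_T-b)$ by (6). Dividing by $bT$ and using (7), we obtain
$$\frac{I_T}T\le\frac7K+\frac1T\sum_t\|P_1r_t\|^2. \tag{8}$$

Now take $K_j=\lceil\log^3T\rceil^{7^j}$ for $j\ge0$. For large $T$, at least $\frac13\log\log T$ of these satisfy $K_j^3\le T$. The bands $(K_j,K_j^7]$ are disjoint, so the corresponding last terms in (8) sum to at most $1$. Choosing the smallest gives $I_T/T\le7/\log^3T+3/\log\log T$. ∎

### A.3 Proof of Theorem 2

Condition on $r_0,\pi,\zeta$. In this proof let $m=\lceil\log^2n\rceil$. Partition $[n]$ into $N=\lfloor n/m\rfloor$ consecutive groups with sizes in $[m,2m]$. Let $r^B$ be the output when group $B$ is resampled.

Treat each group as one variable and each pass through it as one step. Lemma 1 gives $\kappa=4m$, which is at most $\log^3(EN)$ for large $n$. Proposition 1 with $EN$ steps, together with $\|r-r^B\|\le2R$, yields
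$$\sum_B\frac{|B|}n\,\mathbb E\|r-r^B\|^2\le CR^2\min\{1,E/\Lambda\}. \tag{9}$$

Let $\nu_B$ be the empirical measure of the original samples in $B$ minus the population measure. Since $r^B$ is independent of those samples, $\mathbb E\,\nu_Bf(r^B,\cdot)=0$. Hence
$$\tau_W\le\sum_B\frac{|B|}n\,\mathbb E\big|\nu_B[f(r,\cdot)-f(r^B,\cdot)]\big|.$$
Put $a(z)=\nabla\mathcal L(x+\Pi_zr^B,y)$, and let $\mathcal K_z^j$ be the $j$th side of $\mathcal K_z$. Clipping to an interval has the indicator of that interval as its derivative. Smoothness therefore gives
$$f(r,z)-f(r^B,z)=\sum_j\int_{r^B_j}^{r_j}a_j(z)\mathbf 1[s\in\mathcal K_z^j]\,ds+e(z),\qquad |e(z)|\le\frac l2\|r-r^B\|^2.$$
Consequently,
$$\big|\nu_B[f(r,\cdot)-f(r^B,\cdot)]\big|\le\sum_j\int_{-\varepsilon}^{\varepsilon}\big|\nu_B\big[a_j\mathbf 1[s\in\mathcal K^j]\big]\big|\,ds+l\|r-r^B\|^2 .$$
Given $r^B$, each integrand is the error of an average of at least $m$ i.i.d. variables. Its conditional mean is at most $(\mathbb E_za_j(z)^2/m)^{1/2}$. Since $\sum_ja_j^2\le L^2$, the sum of integrals has mean at most $2\varepsilon\sqrt d\,L/\sqrt m\le2LR/\log n$. Combining this with (9) proves the theorem. ∎

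### A.4 Proof of Lemma 2

**The feature.** Give the letters independent uniform priorities in $[0,1]$. Give the words $W=(W_0,\dots,W_{p-1})$ independent fair signs $\sigma(W)$. Call $W$ *marked* if $W_s$ has the least priority among $W_0,\dots,W_{2s}$. These letters are distinct for every word in a history. The variables
$$\chi(W)=\sqrt{2s+1}\,\sigma(W)\mathbf 1[W\text{ is marked}]$$
are therefore orthonormal.

Write $w=w_s$ and $\nu=\sqrt{3/s^3}$, and define $X(h)=\sum_qw(q)\chi(h[q,p])$. Two words at different ages $q,q'\in[1,s-1]$ cannot both be marked, since each of $h_{q+s},h_{q'+s}$ would have lower priority than the other. Hence $|X|\le\sqrt{2s+1}\,\nu s\le3$.

Put $\dot w(q)=w(q)-w(q-1)$ and
$$V(h)=X(h)-X(h^-)=\sum_q\dot w(q)\chi(h[q,p]).$$
The sequence $\dot w$ is supported on $[1,s]$ and satisfies
$$\dot w\ge-\nu,\qquad \|\dot w\|_2^2\le\|\dot w\|_\infty\|\dot w\|_1\le\nu s^{1/8}\cdot2\nu s=6s^{-15/8}.$$
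This proves the bound on $\mathbb Eg^2$. Since $b=X+(\gamma^{-1}-1)V$,
$$\gamma\Gamma=\mathbb E[V(h)(X(h')-X(h))]+(\gamma^{-1}-1)\,\mathbb E[V(h)(V(h')-V(h))]. \tag{10}$$
The last expectation is at least $-2\|\dot w\|_2^2$, and it vanishes if $p\le k-s$.

**Common words.** Within a history, the words at ages $0,\dots,s$ have distinct first letters. Suppose $h[q,p]=h'[q',p]$ with $q,q'\in[0,s]$. If $q<k$, then $h'_q=h_q=h'_{q'}$, so $q=q'$. Equality of the words then forces $q+p\le k$. The case $q'<k$ is symmetric.

Thus the matches consist of all pairs $q=q'\le k-p$, together with a partial matching $\mathcal M$ between ages at least $k$. The first expectation in (10) equals
$$-\sum_{q>k-p}\dot w(q)w(q)+\sum_{(q,q')\in\mathcal M}\dot w(q)w(q').$$
We have $2\dot w(q)w(q)=w(q)^2-w(q-1)^2+\dot w(q)^2$. Twice the first term is therefore at least $w(k-p)^2-\|\dot w\|_2^2\mathbf 1[p>k-s]$. Twice the second is at least $-2\nu^2\sum_{q'\ge k}(s-q')_+=-\lambda_s(k)$. Substituting into (10) gives (3). ∎

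### A.5 Proof of Lemma 3

**Scales.** Let $s_*$ be sufficiently large in terms of $\gamma$. Starting from $4n$, repeatedly apply $s\mapsto\lceil s^{2/3}\rceil$ and keep the values that are at least $s_*$. Label them $s_1<\dots<s_{M+1}=4n$. Then
$$M\le3\Lambda,\qquad s_1\le s_*^{3/2},\qquad \tfrac12s_j^{3/2}\le s_{j+1}\le s_j^{3/2},\qquad 3s_M\le n .$$
Abbreviate $w_j=w_{s_j}$ and $\lambda_j=\lambda_{s_j}$. The function $\lambda_j$ is nonincreasing, is at most $6/s_j$, and satisfies $\sum_{p\ge1}\lambda_j(p)=1-s_j^{-2}$. Also $1-Cs_j^{-1/8}\le\|w_j\|_2^2\le1$, because the minimum defining $w_s(q)$ equals $s-q$ when $q\ge s^{7/8}$.

Define
$$\alpha_1=1,\qquad \alpha_{j+1}=\frac{\alpha_j\|w_j\|_2^2}{1+s_j^{-1/8}},\qquad \varphi_j(p)=\frac{s_j^{-1/8}}{s_{j+1}}e^{-p/s_{j+1}} .$$
For large $s_*$ the sum $\sum_js_j^{-1/8}$ is small, so every $\alpha_j$ lies in $[1/2,1]$.

**Levels.** For $j\le M$, level $j$ is the feature of Lemma 2 with $s=s_j$ and a random length $p\ge2s_j+1$, chosen with probability
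$$\mu_j(p)=\frac{\alpha_j}{1+s_j^{-1/8}}\big(\lambda_{j+1}(p)+\varphi_j(p)\big).$$
These probabilities total at most $\alpha_j$. With the remaining probability the feature is zero.

Since $\mu_j(p)\le Cs_{j+1}^{-1}e^{-p/s_{j+1}}$, we have $\sum_{p>k-s_j}\mu_j(p)\le Ce^{-k/s_{j+1}}$. If $k\ge3s_j$, every $p$ with $w_j(k-p)\ne0$ lies in $[2s_j+1,k]$. Monotonicity then gives $\sum_p\mu_j(p)w_j(k-p)^2\ge\mu_j(k)\|w_j\|_2^2$. Averaging (3), we obtain
$$2\gamma\Gamma_j\ge\mathbf 1[k\ge3s_j]\,\alpha_{j+1}\big(\lambda_{j+1}(k)+\varphi_j(k)\big)-\alpha_j\lambda_j(k)-C\gamma^{-1}s_j^{-15/8}e^{-k/s_{j+1}}. \tag{11}$$
Because $\varphi_j(k)\ge s_j^{-13/8}e^{-k/s_{j+1}}$, the last subtracted term is at most $\varphi_j(k)/4$ for large $s_*$. Hence
$$2\gamma\Gamma_j\ge\alpha_{j+1}\lambda_{j+1}(k)+\varphi_j(k)/4\qquad\text{when }k\ge3s_j. \tag{12}$$

Let $\Sigma=2\gamma\sum_{j\le M}\Gamma_j$. There are three cases.

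- If $k\ge3s_M$, then (12) gives $\Sigma\ge\lambda_{M+1}(k)/2+\varphi_M(k)/4$. For $k\le2n$ this is at least $3/(32n)$.
- If $3s_i\le k<3s_{i+1}$ with $1\le i<M$, use (12) for $j\le i$ and (11) for $j>i$. The two terms $\pm\alpha_{i+1}\lambda_{i+1}(k)$ cancel, leaving
$$\Sigma\ge\frac{\varphi_i(k)}4-\sum_{j\ge i+2}\frac6{s_j}-\frac C\gamma\sum_{j>i}s_j^{-15/8}\ge\frac{e^{-3}}4s_{i+1}^{-9/8}-\frac C\gamma s_{i+1}^{-3/2}.$$
For large $s_*$ this is at least $cs_M^{-9/8}$. That exceeds $1/n$, since $s_M^{9/8}=O(n^{3/4})$.
- If $k<3s_1$, then (11) gives $\Sigma\ge-1$ for large $s_*$.

Divide all level features by $3$. Their generating functions now take values in $[-1,1]$, and their total margin satisfies $\gamma\Gamma=\Sigma/18$.

**Short lags.** Let $\theta=1-\gamma/2$, and assign independent fair signs $\sigma$ to letters. The *base feature* is generated by $X(h)=(1-\theta)\sum_{q\ge0}\theta^q\sigma(h_q)$. It has $g=(a-\sigma(h_0))/2$ and $b=(a+\sigma(h_0))/2$, so $|\Gamma|\le2$.

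For $k\ge1$, write $a=a(h)$ and $a'=a(h')$. Then $|a-a'|\le2\theta^{k-1}$, so $|\Gamma|\le\theta^{k-1}$. Moreover,
$$8\Gamma=\mathbb E(a-a')^2+\mathbb E(a-\sigma(h_0))^2-\mathbb E(a'-\sigma(h_0))^2 .$$
The first $n$ letters of each history are distinct, so the last two expectations differ by $O(\theta^n)$. It follows that $\Gamma\ge-C\theta^{\max\{n,k\}}$.

Now suppose $1\le k<3s_1$. The letter $h_k$ occurs in $h'$ only at ages above $k$, spaced at least $n$ apart. Its coefficient in $a-a'$ is thus at least
$$(1-\theta)\Big(\theta^{k-1}-\frac{\theta^k}{1-\theta^n}\Big).$$
Since $s_1\le C_\gamma$, this gives $\Gamma\ge c_\gamma$ for large $n$.

Add enough base features to make the total $\gamma\Gamma$ at least $1$ for $1\le k<3s_1$. A register has margin $1/16$ when $k=0$ and zero otherwise, so enough registers do the same for $k=0$. Only $C_\gamma$ features are added in all.

For $k\ge3s_1$, the additions cost at most $C_\gamma\theta^{\max\{n,k\}}$. The levels supply $\gamma\Gamma\ge1/(192n)$ when $3s_1\le k\le2n$, and $\gamma\Gamma\ge\varphi_M(k)/72$ when $k>2n$. The stated margins follow for large $n$. Finally, $\sum\mathbb Eg^2\le C_\gamma$ by Lemma 2 and the summability of $s_j^{-15/8}$. ∎

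### A.6 Proof of Lemma 4

**Sampling.** Take $D$ independent copies of the list in Lemma 3. In each copy, the sums of $g(h)(b(h)-b(h'))$ and of $g(h)^2$ are at most $C_\gamma\Lambda$ in absolute value.

By Hoeffding's inequality, the average of either sum deviates from its mean by more than $\frac12n^{-3}e^{-E}$ with probability at most $2\exp(-c_\gamma n^2e^E/\Lambda^2)$. Since $\log|\mathcal H|=O(n\log n+\log E)$, a union bound covers all pairs. As $k\le En$, we obtain deterministic maps $a,g,b:\mathcal H\to\mathbb R^{d_1}$, with $d_1\le4\Lambda D$ and $\|g(h)\|^2\le C_\gamma D$, such that for $h\ne h'$,
$$\gamma\langle g(h),b(h)-b(h')\rangle\ge\frac D{800n}\mathbf 1[k\le2n]. \tag{13}$$

Choose each $J(W)$ independently and uniformly among the $m$-subsets of $[d_2]$. An intersection has mean size $m^2/d_2\le m/(2400n)$. By Hoeffding's inequality for sampling without replacement, it exceeds $m/(100n)$ with probability at most $e^{-cm/n^2}$. Another union bound gives the required sets.

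It follows that $\|\Psi(h)\|_1=m/E$ and $\|\Psi(h)\|^2\le2\gamma m/E$. For every $u\in[0,1]^{d_2}$, therefore,
$$\langle\Psi(h),u+\Psi(h)/\gamma\rangle\le3m/E\le D/(800n). \tag{14}$$

**The loss.** Let $d=d_1+d_2$, and let $F$ be the Moreau envelope of
$$\Phi(\xi,u)=\max_{h\in\mathcal H}\big\{\langle g(h),\xi-b(h)\rangle-\gamma^{-1}\langle\Psi(h),u\rangle\big\}.$$
Consider the point $(b(h'),u+\Psi(h')/\gamma)$ with $u\in[0,1]^{d_2}$. By (14), the piece indexed by $h'$ has value at least $-D/(800n\gamma)$ there. By (13) and $\Psi\ge0$, every piece with $k\le2n$ has value at most $-D/(800n\gamma)$. If $k>2n$, then $\Psi(h)=\Psi(h')$, and (13) again shows that piece $h$ is no larger than piece $h'$.

The piece $h'$ is thus active. By (F2),
$$\nabla F(a(h'),u)=\big(g(h'),-\Psi(h')/\gamma\big). \tag{15}$$

**The images.** Let $x_y$ equal $1$ at each register coordinate whose bit $\beta(y)$ is $0$, and $1/2$ elsewhere. In normalized units, the box of this sample is $[-1,\beta(y)]$ at register coordinates and $[-1,1]$ at all others.

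Start from $r_0=(a(h^0),0)$, and suppose that $r_t=(a(h^t),u_t)$. By (15), the next step acts as follows.

- A generated coordinate moves to $X(h^t)=a(h^{t+1})\in[-1,1]$, which clipping leaves unchanged.
- A register moves to $1+(1-\gamma/2)\beta(h^t_0)\in[1,2]$. It is then clipped to the bit of the new label.
- The counter becomes $\min\{1,u_t+\Psi(h^t)\}$.

Induction proves (4). ∎

### A.7 Proof of Theorem 3

**Separation.** For a family $\mathcal W$ of windows, let $\mathcal C(\mathcal W)$ be the convex hull of all vectors in $[0,1]^{d_2}$ supported on a union of at most $3n$ sets $J(W)$ with $W\in\mathcal W$. A run on distinct labels uses at most $2n+G\le3n$ different windows. Its counter thus lies in $\mathcal C(\mathcal W)$ whenever all windows used so far belong to $\mathcal W$. Put
$$\delta=\sqrt{nm}/10,\qquad\text{so that}\qquad cd\min\{1,E/\Lambda\}\le\delta^2\le d .$$

Suppose that $u\ge1/2$ on the sets $J(W)$ of $N_0=\lceil n/4\rceil$ windows outside $\mathcal W$. Let $A$ be the union of these sets. The intersection bound gives $|A|\ge0.97N_0m$. It also gives $\langle u',\mathbf 1_A\rangle\le0.03N_0m\le|A|/4$ for every $u'\in\mathcal C(\mathcal W)$. Therefore
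$$\operatorname{dist}(u,\mathcal C(\mathcal W))\ge\sqrt{|A|}/4\ge\delta. \tag{16}$$

In (4), every time $0\le t\le T-G$ contributes a total of $1/E$ on $J(h^t[0,n])$. Define the *final windows* to be the words $h^t[0,n]$ with
$$n/2\le t\le n-G\quad(E=1),\qquad\qquad n\le t\le2n-G\quad(E\ge2).$$
For $E\ge2$, each of them occurs $E-1$ times by time $T-G$ and consists of exactly the $n$ training labels. In both cases there are at least $N_0$ distinct final windows, each contains every $y_i$ with $i\le n/2$, and $u_T\ge1/2$ on their sets.

**Stability.** Fix $i\le n/2$. The labels $y_1,\dots,y_n,\bar y_i$ are distinct with probability at least $1-1/n$. In that event, no window of the modified run contains $y_i$. By (16), the two final counters differ by at least $\delta$. Evaluation-time clipping does not change counters. Hence
$$\frac1n\sum_i\mathbb E\|\Pi_{\bar z_i}r-\Pi_{\bar z_i}r^{(i)}\|\ge\delta/4. \tag{17}$$

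**Reading the counter.** If $E=1$, let $\mathcal W_y$ consist of the windows not containing $y$. If $E\ge2$, let it consist of the windows containing $y$ or a dummy letter. Put $\mathcal C_y=\mathcal C(\mathcal W_y)$ and $\rho=\max_h\|\Psi(h)\|/\gamma$. Then $\rho^2\le2m/\gamma$, so $4\rho\le\delta$. Let $F_y$ be the Moreau envelope of $\Phi+\psi_y$, where
$$\psi_y(\xi,u)=\tfrac12\sqrt d\,\big(\operatorname{dist}(u,\mathcal C_y)-\rho\big)_+ .$$
The functions $F$ and $F_y$ are convex and $1$-smooth. Their gradients have norm at most $C_\gamma\sqrt D+\sqrt d/2$, which is at most $\sqrt d$ because $d\ge\Lambda D$.

Let $p$ be the minimizer defining $F(\xi,u)$. The subgradients of $\Phi$ are convex combinations of its slopes, so the counter part of $p$ is within $\rho$ of $u$. This has three consequences.

1. If $u\in\mathcal C_y$, then $\psi_y(p)=0$. Since $\psi_y\ge0$, both envelopes have the same minimizer, value and gradient.
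2. If $\operatorname{dist}(u,\mathcal C_y)\ge\delta$, strong convexity of the objective defining $F$ gives
$$F_y-F\ge\min_{t\ge0}\big\{\tfrac12t^2+\tfrac12\sqrt d\,(\delta/2-t)_+\big\}=\delta^2/8 .$$
3. On $[-1,1]^d$, we have $0\le F_y-F\le\psi_y(p)\le d$.

Whenever a run on distinct labels processes $y$, its counter belongs to $\mathcal C_y$. For $E=1$, this is because $y$ has not yet appeared. For $E\ge2$, each window of the run contains a dummy letter or all training labels. By item 1, the losses $(F_y)$ and the single loss $F$ produce the same run. In particular, (17) holds for both.

**The gap.** Compare the signed gaps, empirical minus population, of these two instances. Repeated training labels, or a test label present in the training set, occur with probability $O(1/n)$. They contribute $O(d/n)$, by item 3 and the Lipschitz bound. Outside this event, (16) and items 1–3 give the following at the clipped output.

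- For $E=1$, the difference $F_y-F$ is zero for the test label. It is nonnegative for all training labels, and at least $\delta^2/8$ for $y_i$ with $i\le n/2$.
- For $E\ge2$, it is zero for all training labels and at least $\delta^2/8$ for the test label.

The signed gaps therefore differ in absolute value by at least $\delta^2/20-O(d/n)$. Since $\delta^2\ge cd/\Lambda$, one of the two instances has $\tau_W\ge\delta^2/50$.

**Original units.** For the chosen instance, set
$$\mathcal L(\xi,y)=l\varepsilon^2F_y\big((\xi-x_y)/\varepsilon\big),$$
with $F$ in place of $F_y$ if that instance was chosen. This loss is convex, $l$-smooth and $lR$-Lipschitz. Adding a constant makes it nonnegative wherever it is evaluated. Recursion (1) is the normalized recursion scaled by $\varepsilon$. Thus $\mathcal S\ge L\varepsilon\delta/4$ and $\tau_W\ge l\varepsilon^2\delta^2/50$, which are the claimed bounds.

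For the instance built from $F$, the function $\mathcal L(x_y+r,y)$ does not depend on the sample, and (17) still holds.

**Fixed constraint.** Give every sample the same image, equal to $0$ at register coordinates and $1/2$ elsewhere. Every box then equals $\mathbb E\mathcal K$, with normalized side $[0,1]$ at the registers. Add to both $F$ and $F_y$ the linear term $3\gamma^{-1}\sum_j(1-\beta_j(y))\xi_j$, summed over register coordinates.

Before clipping, a register now lies in $[1,2]$ if $\beta_j(y)=1$ and is negative otherwise. It is again clipped to $\beta_j(y)$, so the run is unchanged. The new term has gradient norm at most $C_\gamma\sqrt D$ and is bounded by $d$ on the cube. On distinct labels it cancels from the comparison of gaps. The same argument therefore gives both lower bounds. ∎

## Appendix B: Related Work

**Stability and random projections.** Jin et al. (2026) supply the framework and are the closest work on UAPs. Their SUAP analysis permits nonconvex losses, which ours does not. Lei and Ying (2020) refine the bound of Hardt, Recht, and Singer (2016) when training losses are small. Zhang, Teng, and Zhang (2023) prove smooth convex lower bounds on unbounded domains, whereas boundedness drives our upper bounds. The time-uniform guarantees of Farghly and Rebeschini (2021) and Harel et al. (2025) for Langevin methods depend on the injected noise. Hermer, Luke, and Sturm (2022) study convergence in distribution for i.i.d. averaged maps without a common fixed point. Our question concerns dependence on a finite sample that is reused.

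**Tools.** The spectral decomposition in Appendix A.2 is the Hoeffding–Efron–Stein decomposition (Efron and Stein 1981), and selecting a band of small energy is a standard pigeonhole device. Appendix A.6 uses smooth convex interpolation (Taylor, Hendrickx, and Glineur 2017) in Moreau-envelope form. Marking words by a local extremum comes from content-dependent chunking (Bjørner, Blass, and Gurevich 2010). Storing samples in an iterate and reading them with a convex loss follows Koren et al. (2022) and Vansover-Hager, Koren, and Livni (2025), with the reading term in the spirit of Feldman (2016). Those SGD constructions use nonsmooth losses. Under Assumption 1 every step is nonexpansive, and the chain in Lemma 3 is what keeps the stored information from dissipating.
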